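\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\ER}{\mathbb G(d,c/d)}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Tc}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A threshold for perfectness in high-dimensional\\ Gaussian graphical models}
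\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost every Gaussian distribution that is Markovian with respect to a graph is perfect: variables that the graph does not separate have a nonzero partial correlation. We ask whether these partial correlations stay away from zero as the graph grows. Draw the normalized precision matrix uniformly, and call a sequence of graphs robustly perfect if this happens, in probability, for a random pair of variables and a random conditioning set of any fixed size. We prove robust perfectness for regular graphs of any degree whose normalized second eigenvalue is at most a constant less than $2/\pi$. We also prove it for the union of an arbitrary bounded-degree graph with an Erd\H{o}s--R\'enyi graph of mean degree $c>\pi/2$. The constant $\pi/2$ is sharp: on the Erd\H{o}s--R\'enyi graph alone with $1<c\le\pi/2$, a positive fraction of the pairs are connected, but almost all correlations tend to zero. Finally, on every graph the expected logarithm of an absolute correlation is at least minus the graph distance, with equality on trees.
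\end{abstract}

\section{Introduction}

A graphical model describes a random vector $X=(X_1,\dots,X_d)$ by a graph $G$ whose separating sets give conditional independence (CI) statements about $X$~\cite{Lau96}. The distribution is \emph{perfect} with respect to (w.r.t.) $G$ if it satisfies no other CI statements. In that case the graph also displays dependence: a path from $i$ to $j$ that avoids $K$ certifies that $X_i$ and $X_j$ are dependent given $X_K$.

The usual justification for assuming perfectness is that its failure has measure zero. For undirected Gaussian models, Amini, Aragam and Zhou~\cite{AAZ19} gave a direct proof of this fact, building on a construction of Ln\v{e}ni\v{c}ka and Mat\'u\v{s}~\cite{LM07}. For inference, however, the size of a dependence matters, since detecting a partial correlation $\rho$ takes on the order of $\rho^{-2}$ samples. In a large sparse graph most pairs of nodes are far apart, and one may expect almost all the dependencies displayed by the graph to be invisible in a sample of fixed size.

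In this work we show that, for a uniformly chosen model, this expectation is wrong on broad classes of graphs. On every sufficiently good regular expander, and on every bounded-degree graph to which random edges of mean degree greater than $\pi/2$ have been added, all but a small fraction of the displayed dependencies of any fixed order have a strength that does not decrease with $d$. These graphs may have many short cycles. We also show that the constant $\pi/2$ cannot be lowered. As a result, we determine for every $c$, the critical value included, whether perfectness survives the limit $d\to\infty$ on the Erd\H{o}s--R\'enyi graph of mean degree $c$.

The proofs yield three further results. The first is a quantitative form of the measure-zero theorem, valid on every graph, in which neither the dimension nor the degrees appear. The second reduces the question for conditioning sets of all fixed sizes to a question about the mean squared correlation. The third compares the volume of all models on a graph with that of the walk-summable ones.

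Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:ggm} fixes notation. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:structure} describes the uniform distribution and states two more technical theorems. All four theorems are proved in Section~\ref{sec:proofs}, with the lemmas deferred to Section~\ref{sec:aux}.

\subsection{Related work}\label{sec:related}

Perfectness, also called faithfulness, is known to be generic for Bayesian networks~\cite{Mee95,BFM24} and for Gaussian chain graphs~\cite{LPM01,Pen11}. Its quantitative form, strong faithfulness, underlies high-dimensional guarantees for the PC algorithm~\cite{KB07}. For directed models, \cite{URBY13} showed that the parameters violating it can have large volume, and \cite{LUSB14} studied this volume for a fixed graph as the margin tends to zero; see also~\cite{DHHM24}. Here we let the graph grow and ask about most statements rather than all of them. Uniform sampling of models on a graph was considered in~\cite{CVBL19}, which gives an algorithm for chordal graphs.

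Up to scaling of the variables, the uniform distribution is the $G$-Wishart distribution of~\cite{Rov02} with shape parameter $2$ and identity scale. Its clique marginals are known, and our Cholesky coordinates are a variant of those in~\cite{AKM05}. Mohammadi, Massam and Letac~\cite{MML17} study how its normalizing constant changes when an edge is added. Inequality~\eqref{eq:ratio} below follows from their formula, and the constant $2/\pi$ is the value at shape $2$ of a factor in their error bound for disjoint paths.

We borrow several other tools. Walk-summable models were introduced in~\cite{MJW06}. The passage from correlation along edges to global correlation on an expander is used in~\cite{BRS11}. Our argument for random edges combines a branching criterion of Pemantle and Lyons~\cite{Pem88,LP92}, random hyperplane rounding~\cite{GW95}, and a count of trifurcations in the manner of Burton and Keane~\cite{BK89}.

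\subsection{Gaussian graphical models}\label{sec:ggm}

Let $G$ be a simple undirected graph on $[d]=\{1,\dots,d\}$. We identify $G$ with its edge set, so that $|G|$ is the number of edges. We write $G[A]$ for the subgraph induced on $A$, and $G\setminus K$ for $G[K^c]$. The notation $i-K-j$ means that $K$ separates $i$ from $j$, where $i,j\notin K$ are distinct. The Erd\H{o}s--R\'enyi graph with edge probability $c/d$ is denoted by $\ER$.

For a matrix $\Sigma$, we write $\Sigma_{ij}$ for an entry, $\Sigma_{A,B}$ for a submatrix, $\Sigma_A=\Sigma_{A,A}$, and $\|\Sigma\|$ for the operator norm. If $X\sim N(0,\Sigma)$ with $\Sigma\succ0$, then $\rho_{ij|K}$ is the partial correlation of $X_i$ and $X_j$ given $X_K$, and $\rho_{ij}$ is their correlation. With $\Theta=\Sigma^{-1}$, the covariance of $X_{K^c}$ given $X_K$ is $(\Theta_{K^c})^{-1}$. The \emph{graph of $\Sigma$} is the off-diagonal support of $\Theta$, and $\Sigma$ is \emph{perfect} if $\rho_{ij|K}=0$ holds exactly when $i-K-j$ in this graph.

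For $x\in\reals^G$, let $R(x)$ be the symmetric matrix with entries $x_e$ on the edges and zeros elsewhere. The precision matrices with unit diagonal that vanish on the non-edges are parametrized by the bounded convex set
\[
\Psi_G:=\{x\in\reals^G:\ I-R(x)\succ0\}.
\]
The \emph{uniform model} on $G$ is $N(0,(I-R(x))^{-1})$, with $x$ drawn uniformly from $\Psi_G$. Throughout, $C$ denotes a universal constant whose value may change from line to line.

\section{Main results}\label{sec:main}

By~\cite{AAZ19}, the uniform model satisfies $\pr(\neg(i-K-j),\ \rho_{ij|K}=0)=0$ on every graph. The next definition asks for this to persist in the limit.

\begin{defn}\label{def:robust}
Let $G_d$ be a possibly random graph on $[d]$, for $d$ in an infinite set of integers, and given $G_d$ draw the uniform model. The sequence $(G_d)$ is \emph{robustly perfect} if, for every $k\ge0$,
\[
\lim_{\lambda\downarrow0}\ \limsup_{d\to\infty}\ \pr\big(\neg(i-K-j)\ \text{ and }\ |\rho_{ij|K}|\le\lambda\big)=0,
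\]
where $(i,j,K)$ is an independent, uniformly chosen triple with $|K|=k$.
\end{defn}

Equivalently, for all $k$ and $\eps>0$ there is a $\lambda>0$ such that, for large $d$ and with probability at least $1-\eps$, the rule ``$i-K-j$ if and only if $|\rho_{ij|K}|\le\lambda$'' is correct for all but an $\eps$-fraction of the triples with $|K|=k$.

\begin{thm}\label{thm:main}
The following hold for the uniform model.
\begin{enumerate}[(a)]
\item Let $G_d$ be regular of degree $\Delta_d\ge1$, and suppose that the second largest eigenvalue of its adjacency matrix is at most $\tau\Delta_d$, for a constant $\tau<2/\pi$. Then $(G_d)$ is robustly perfect.
\item Let $H_d$ be any deterministic graphs of uniformly bounded degree, and let $F_d\sim\ER$ with $c>\pi/2$. Then $(H_d\cup F_d)$ is robustly perfect.
\item Let $G_d\sim\ER$ with $0<c\le\pi/2$. Then, for every fixed $k$ and a uniformly chosen triple with $|K|=k$, we have $\rho_{ij|K}\to0$ in probability.
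\end{enumerate}
\end{thm}

In $\ER$, the probability that two given nodes are connected tends to zero when $c\le1$, and to a positive limit when $c>1$. Parts (b) and (c) therefore give a complete answer for this graph.

\begin{cor}
The sequence $\ER$ is robustly perfect if and only if $c\le1$ or $c>\pi/2$.
\end{cor}

Part (a) applies, for example, to all Ramanujan graphs of degree at least $9$. When the degree is fixed, typical distances are of order $\log d$, and yet typical correlations are of order one. We do not claim that the constant in (a) is optimal, and for a particular $H_d$ a smaller $c$ may suffice in (b).

Our second result limits how fast dependence can decay on any graph.

\begin{thm}\label{thm:dist}
For the uniform model on any graph $G$, and any $i,j$ that are not separated by $K$,
\[
\ex\log\frac1{|\rho_{ij|K}|}\ \le\ C\,\dist_{G\setminus K}(i,j)\,\log(2+|K|).
\]
For $K=\emptyset$ we have $\ex\log(1/|\rho_{ij}|)\le\dist_G(i,j)$, with equality when $G$ is a tree.
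\end{thm}

Since the expectations are finite, Theorem~\ref{thm:dist} contains the measure-zero theorem of~\cite{AAZ19}.

Unlike that theorem, Theorem~\ref{thm:main} depends on which continuous distribution is placed on $\Psi_G$. If $s$ is the smallest eigenvalue of $I-R(x)$, then $\sum_{i,j}\rho_{ij}^2\le d/s^2$. The sampling recipe in~\cite{AAZ19} picks a direction and then a uniform point on the corresponding radius of $\Psi_G$. This makes $s$ uniform on $(0,1)$, so almost all correlations tend to zero on every sequence of graphs. Under the uniform distribution, in contrast, $\pr(s>t)=(1-t)^{|G|}$. Most of the volume of $\Psi_G$ lies near its boundary, and Theorem~\ref{thm:main} describes the models found there.

\section{Structure of the uniform model}\label{sec:structure}

We first describe two sets of coordinates for the uniform model. We then state the two technical theorems from which Theorem~\ref{thm:main} is derived.

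\subsection{Two parametrizations of Markovian precision matrices}\label{sec:param}

On the cone of positive definite matrices that vanish on the non-edges of $G$, consider the probability measure
\[
\pr_G(d\Theta)=Z_G^{-1}e^{-\tr\Theta/2}\,d\Theta .
\]
Write $\Theta_{uv}=-x_{uv}\sqrt{\Theta_{uu}\Theta_{vv}}$. The Jacobian is $\prod_v\Theta_{vv}^{\deg(v)/2}$. Hence $x$ is uniform on $\Psi_G$ and independent of the diagonal, $\Theta_{vv}\sim\chi^2_{2+\deg(v)}$, and
\begin{equation}\label{eq:Zvol}
Z_G=\vol(\Psi_G)\;2^{d+|G|}\prod_v\Gamma\big(1+\tfrac12\deg(v)\big).
\end{equation}
Rescaling the variables does not change partial correlations, so from now on we take $\Theta\sim\pr_G$ and $\Sigma=\Theta^{-1}$. Random nodes will always be chosen independently of $\Theta$ given the graph.

\paragraph{Blocks.}
Fix $A\subset[d]$ and let $T=G[A]$. Let $\omega$ denote the entries of $\Theta$ outside $A\times A$, and put
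\[
\eta:=\Theta_{A,A^c}(\Theta_{A^c})^{-1}\Theta_{A^c,A},\qquad S^A:=(\Sigma_A)^{-1}=\Theta_A-\eta .
\]
The matrix $\eta$ is a function of $\omega$. Given $\omega$, the entries of $S=S^A$ at the non-edges of $T$ are \emph{frozen} at $-\eta_{uv}$. The other entries, which we call \emph{free}, have density
\begin{equation}\label{eq:block}
z_T(\eta)^{-1}\,e^{-\tr S/2}\,1\{S\succ0\}.
\end{equation}
The marginal density of $\omega$ on $\{\Theta_{A^c}\succ0\}$ is
\begin{equation}\label{eq:outside}
Z_G^{-1}\,z_T(\eta)\,e^{-(\tr\Theta_{A^c}+\tr\eta)/2}.
\end{equation}
Since $S\succ0$ implies $S_{uv}^2<S_{uu}S_{vv}$, the function $e^{-\tr S/2}1\{S\succ0\}$ is dominated by a fixed integrable function of the free entries. Thus $z_T$ is bounded. By considering large diagonal entries, we see that $z_T$ is also bounded away from zero on bounded sets.

If $A$ is a node or an edge, nothing is frozen. Then $\Sigma_A$ is independent of $\omega$, and its law does not depend on $G$. In particular, $1/\Sigma_{vv}\sim\chi^2_2$.

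If $A=\{u,v\}$ is a non-edge, then $z_T(\eta)=f(\eta_{uv})$, where
\[
f(t):=\int_0^\infty\!\!\int_0^\infty 1\{ab>t^2\}\,e^{-(a+b)/2}\,da\,db .
\]
The function $f$ is even, strictly decreasing in $|t|$, and log-concave by Pr\'ekopa's theorem. We have $f(0)=4$ and $\int f=4\pi$, and the latter is the value of $z_T$ once $uv$ is added. Therefore
\begin{equation}\label{eq:ratio}
\frac{Z_{G+uv}}{Z_G}=\pi\,\ex_G\Big[\frac{f(0)}{f(\eta_{uv})}\Big]\ \ge\ \pi .
\end{equation}

The next lemma shows that marginals of fixed size never degenerate, whatever the graph.

\begin{lem}\label{lem:tight}
For every $G$, every $A\subset[d]$ and every $t>0$,
\[
\pr_G\big(\max\{\|\Sigma_A\|,\|S^A\|\}>t\big)\le C|A|^2/t .
\]
\end{lem}

\paragraph{Cholesky coordinates.}
Order the nodes, and write $\Theta=\Phi^\top\Phi$ with $\Phi$ upper triangular, $\Phi_{vv}=\sqrt{\gamma_v}$ and $\Phi_{vu}=-\phi_{vu}$ for $v<u$. For $v<u$ put $y_{vu}=-\Theta_{vu}/\sqrt{\gamma_v}$, which is zero on non-edges. Then
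\begin{equation}\label{eq:chol}
\phi_{vu}=y_{vu}+\gamma_v^{-1/2}\sum_{w<v}\phi_{wv}\phi_{wu},
\qquad
\sqrt{\gamma_v}\,X_v=\xi_v+\sum_{u>v}\phi_{vu}X_u,
\end{equation}
where $\xi=\Phi X$ is standard normal. The map $(\gamma,y)\mapsto\Theta$ is a bijection from $(0,\infty)^d\times\reals^G$ onto the cone. It is triangular, with Jacobian $\prod_v\gamma_v^{n_v/2}$, where $n_v$ is the number of later neighbors of $v$. Moreover, $\tr\Theta=\sum_v\gamma_v+\sum_{v<u}\phi_{vu}^2$. Thus $\pr_G$ is obtained from independent variables $\gamma_v\sim\chi^2_{2+n_v}$ and $y_e\sim N(0,1)$ by reweighting with
\begin{equation}\label{eq:tilt}
\exp\Big(-\frac12\sum_{v<u}(\phi_{vu}^2-y_{vu}^2)\Big).
\end{equation}

Suppose that $G$ is a tree with root $o$, and order children before parents. Then $\phi=y$, and the weight equals one. Write $y_v=y_{vu}$ for a node $v$ with parent $u$. The variables $1/\Sigma_{oo}\sim\chi^2_2$, $\gamma_v\sim\chi^2_3$ and $y_v\sim N(0,1)$, for $v\ne o$, are independent, and
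\begin{equation}\label{eq:tree}
\frac{\Sigma_{uv}}{\Sigma_{uu}}=\beta_v:=\frac{y_v}{\sqrt{\gamma_v}},\qquad
\Sigma_{vv}=\beta_v^2\Sigma_{uu}+\frac1{\gamma_v},\qquad
\rho_{uv}^2=\frac{y_v^2\Sigma_{uu}}{1+y_v^2\Sigma_{uu}} .
\end{equation}
By the block description, \eqref{eq:tree} also gives the law of $\Sigma_{\{u,v\}}$ for an edge of any graph.

The variable $\beta=\beta_v$ has density $\frac2\pi(1+t^2)^{-2}$, so $\ex|\beta|=2/\pi$. The size-biased law of $|\beta|$ has density $2t(1+t^2)^{-2}$ on $(0,\infty)$, and this law is invariant under $t\mapsto1/t$. Hence the convex function $s\mapsto\ex|\beta|^s$ is symmetric about $s=1$, and
\begin{equation}\label{eq:beta}
\inf_{s\ge0}\ex|\beta|^s=\ex|\beta|=2/\pi .
\end{equation}
Both constants in Theorem~\ref{thm:main} come from this identity.

\subsection{Characterizing robust perfectness}

Let $\partial U$ be the set of edges between $U$ and $U^c$.

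\begin{defn}
The sequence $(G_d)$ is \emph{indivisible} if $G_d$ has a component $\Cc$, with $|\Cc|/d$ bounded away from zero in probability, such that:
\begin{enumerate}[(i)]
\item the probability that two uniform nodes lie in a common component other than $\Cc$ tends to zero;
\item for any random sets $U\subset[d]$ with $|\partial U|/|G_d|\to0$ in probability, we have $\min\{|\Cc\cap U|,|\Cc\setminus U|\}/d\to0$ in probability.
\end{enumerate}
\end{defn}

For such sequences, robust perfectness is decided by the mean squared correlation
\[
Q:=\frac1{d^2}\sum_{u,v\in[d]}\rho_{uv}^2 .
\]

\begin{thm}\label{thm:criterion}
An indivisible sequence is robustly perfect if and only if $Q$ is bounded away from zero in probability, that is, $\lim_{q\downarrow0}\limsup_d\pr(Q\le q)=0$.
\end{thm}

This will give parts (a) and (b) of Theorem~\ref{thm:main}. For part (c) we use~\eqref{eq:ratio}, which shows that a dependence between $u$ and $v$ produces extra volume when the edge $uv$ is added. An upper bound on the volume therefore limits dependence. Let $|x|$ be the entrywise absolute value, and define
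\[
\Wc_G:=\{x\in\reals^G:\ |x|\in\Psi_G\},\qquad
B(G):=\frac{(\pi/2)^{|G|}}{\prod_v\Gamma(1+\frac12\deg(v))}.
\]
The set $\Wc_G$ consists of the walk-summable models. It is the open unit ball of the norm $x\mapsto\lambda_{\max}(R(|x|))$, and it is contained in $\Psi_G$.

\begin{thm}\label{thm:volume}
There are universal constants $r_\ell\le(2/\pi)^{\ell-1}$, with $r_\ell=o((2/\pi)^\ell)$, such that for every graph $G$,
\[
\vol(\Wc_G)\ \le\ B(G)\ \le\ \vol(\Psi_G)\ \le\ e^{\Lambda(G)}\vol(\Wc_G),
\]
where
\[
\Lambda(G):=6\sum_{\text{cycles }O\subset G}r_{|O|-1}\sum_{uv\in O}\sqrt{\deg(u)\deg(v)} .
\]
\end{thm}

We will see in~\eqref{eq:ELambda} that $\ex\Lambda(\ER)$ is bounded when $c<\pi/2$. In that range, the uniform model is thus walk-summable with probability bounded away from zero.

\section{Proof of main results}\label{sec:proofs}

We first derive Theorem~\ref{thm:main} from Theorems~\ref{thm:criterion} and~\ref{thm:volume}, and then prove the other three theorems in order.

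\subsection{Proof of Theorem~\ref{thm:main}}

The graphs in (a) are indivisible with $\Cc=[d]$, because the eigenvalue bound gives $|\partial U|/|G_d|\ge2(1-\tau)|U||U^c|/d^2$. The graphs in (b) are indivisible by Lemma~\ref{lem:indiv} in Section~\ref{sec:auxlem}. In both cases it remains to bound $Q$ away from zero in probability.

Suppose that this fails. Along a subsequence, $Q$ then converges in law to a variable with an atom of mass $\alpha>0$ at zero. Choose $q_d\downarrow0$ so slowly that
\[
\Ec:=\{Q\le q_d\}\quad\text{satisfies}\quad\pr(\Ec)\to\alpha .
\]
We will reach a contradiction in each case.

\medskip\noindent\textbf{Step 1.} We show that $\Ec$ is insensitive to a block of fixed size. Let $A$ be a random set of $k$ nodes. Let $\tilde\Sigma$ be the inverse of the matrix obtained from $\Theta$ by replacing $\Theta_A$ with $\eta+I$, and let $\tilde Q$ be its mean squared correlation. By block inversion,
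\[
\Sigma=\Sigma^0+V\Sigma_AV^\top,\qquad\tilde\Sigma=\Sigma^0+VV^\top,
\]
where $\Sigma^0\succeq0$ and $V$ are functions of $\omega$. With $m=\max\{\|\Sigma_A\|,\|S^A\|\}\ge1$, we get $m^{-1}\tilde\Sigma\preceq\Sigma\preceq m\tilde\Sigma$. The Frobenius norm is monotone on positive semidefinite matrices, so
\begin{equation}\label{eq:Qcompare}
m^{-4}\tilde Q\le Q\le m^4\tilde Q .
\end{equation}
By Lemma~\ref{lem:tight}, $m$ is tight. Let $\Ec_A:=\{\tilde Q\le q_d^{1/2}\}$, an event determined by $(A,\omega)$. Up to events of probability $o(1)$, we have $\Ec\subset\Ec_A\subset\{Q\le q_d^{1/4}\}$. The last event has probability at most $\alpha+o(1)$, and hence
\begin{equation}\label{eq:insensitive}
\pr(\Ec\,\triangle\,\Ec_A)\to0 .
\end{equation}

\medskip\noindent\textbf{Step 2: part (a).} We may assume $\tau\ge0$. For a bounded function $g\ge0$, let
\[
L_{uv}=g(\Sigma_{uu})\,g(\Sigma_{vv})\,\rho_{uv}^2 .
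\]
The matrix $L$ is positive semidefinite by the Schur product theorem. The adjacency matrix divided by $\Delta_d$ is at most $\tau I+\mathbf 1\mathbf 1^\top/d$ in the semidefinite order. Taking the inner product with $L$ gives
\[
\frac1{|G_d|}\sum_{uv\in G_d}L_{uv}\ \le\ \frac\tau d\sum_uL_{uu}+\|g\|_\infty^2\,Q .
\]
Multiply by $1_\Ec$ and take expectations. For a uniformly chosen edge $A=\{u,v\}$, the matrix $\Sigma_A$ is independent of $\Ec_A$. Using~\eqref{eq:insensitive}, letting $d\to\infty$ and dividing by $\alpha$, we obtain
\begin{equation}\label{eq:rayleigh}
\ex L_{uv}\le\tau\,\ex L_{uu}
\end{equation}
under the single-edge law~\eqref{eq:tree}.

By monotone convergence, \eqref{eq:rayleigh} also holds for $g(s)=s^{p/2}$ with $0<p<1$. In this case $\ex L_{uu}=\ex\Sigma_{uu}^p$ is finite, and it tends to infinity as $p\uparrow1$. By~\eqref{eq:tree}, for every $M\ge1$,
\[
\ex L_{uv}\ \ge\ \ex\big[\Sigma_{uu}^p1\{\Sigma_{uu}>M\}\big]\;\ex\Big[|\beta_v|^p\frac{y_v^2M}{1+y_v^2M}\Big].
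\]
The first factor is at least $\ex L_{uu}-M$. Divide by $\ex L_{uu}$, let $p\uparrow1$, and then let $M\to\infty$. This gives $\tau\ge\ex|\beta|=2/\pi$, a contradiction.

\medskip\noindent\textbf{Step 3: part (b).} Write $F=F_d$, and let $\mathsf{GW}$ be the Galton--Watson tree with Poisson$(c)$ offspring. We need two lemmas. The first says that, on $\Ec$, the model looks like the tree model~\eqref{eq:tree} along the edges of $F$, whatever $H_d$ is.

\begin{lem}\label{lem:local}
Let $o$ be a uniform node and let $A$ be the ball of radius $r$ around $o$ in $F$. Let $T$ be a finite rooted tree, and let $p_T$ be the probability that $\mathsf{GW}$ cut at depth $r$ is isomorphic to $T$. Let $h$ be a bounded function on positive definite matrices indexed by the nodes of $T$, continuous at $\pr_T$-almost every point. Then
\[
\ex\big[1_\Ec\,1\{F[A]\simeq T\}\,h(S^A)\big]\to\alpha\,p_T\,\ex_T\,h(\Theta),
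\]
where $A$ is identified with $T$ by a rooted isomorphism that depends only on $(F,o)$.
\end{lem}

\begin{lem}\label{lem:rays}
Attach independent copies $\beta_v$ of $\beta$ to the non-root nodes of $\mathsf{GW}$, and let $\psi_v$ be the product of the $|\beta_w|$ along the path from the root to $v$. If $c>\pi/2$, then with some probability $\kappa>0$ there are three infinite rays from the root, otherwise disjoint, on which $\psi\ge1$.
\end{lem}

Put $\eps=\alpha\kappa/10$ and fix an integer $r\ge1/\eps$. By fact (R3) in Section~\ref{sec:auxlem}, there is a $\delta>0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:sparse}
\text{every set of $s\le\delta d$ nodes spans at most $(1+\eps)s$ edges of $F$.}
\end{equation}
Fix an integer $n$ with $2^{1-n}\le\eps\delta^2$. Given $\Sigma$, draw $n$ independent samples from $N(0,\Sigma)$. Place two nodes in the same \emph{cell} if their vectors of $n$ signs are equal or opposite. This happens with probability $p^n+(1-p)^n$, where $p=\arccos(\rho_{uv})/\pi$. The probability tends to $2^{1-n}$ as $\rho_{uv}\to0$, and to one as $|\rho_{uv}|\to1$. On $\Ec$, the expected sum of the squared cell sizes is therefore $(2^{1-n}+o(1))d^2$, and Markov's inequality gives
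\begin{equation}\label{eq:cells}
\pr(\text{some cell has more than $\delta d$ nodes}\mid F,\Sigma)\le\eps+o(1)\quad\text{uniformly on }\Ec .
\end{equation}

For $M>0$, let $V_M=\{v:\Sigma_{vv}>M\}$ and $p_M=\pr(\chi^2_2<1/M)$, so that $\ex|V_M|=p_Md$. Let $J$ be the graph on $V_M$ formed by the edges of $F$ whose endpoints share a cell. Call a node a \emph{fork} if it is the start of three paths of length $r$ in $J$ that are otherwise disjoint. We bound the number $N$ of forks in two ways.

\smallskip\emph{Lower bound.} Make the same construction on the first $r$ generations of $\mathsf{GW}$, under the tree law. Condition on $\Sigma_{oo}>M$, an event independent of the tree and of the variables $(y_v,\gamma_v)_{v\ne o}$. On the rays of Lemma~\ref{lem:rays}, \eqref{eq:tree} gives
\[
\Sigma_{vv}\ge\psi_v^2\,\Sigma_{oo}>M,\qquad 1-\rho_{uv}^2\le(1+y_v^2M)^{-1}.
\]
As $M\to\infty$, the first $r$ edges of each ray therefore lie in $J$ with probability tending to one. Fix $M$ so large that the root is a fork with unconditional probability at least $\kappa p_M/2$.

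Given $F[A]\simeq T$ and $\Sigma$, the probability that $o$ is a fork is a function of $S^A$. This function is continuous except where some $\Sigma_{vv}$ equals $M$. Summing Lemma~\ref{lem:local} over $T$, with Fatou's lemma, we get
\begin{equation}\label{eq:lower}
\liminf_d\ \ex[1_\Ec N]/d\ \ge\ \alpha\kappa p_M/2=5\eps p_M .
\end{equation}

\emph{Upper bound.} Suppose that \eqref{eq:sparse} holds and that no cell has more than $\delta d$ nodes. Each component of $J$ lies in a cell, so every subgraph of $J$ has at most $1+\eps$ times as many edges as nodes.

Let $J_0=J$, and obtain $J_{s+1}$ from $J_s$ by deleting all nodes of degree at most one. Call a node of degree one a leaf. Each leaf of $J_{s+1}$ is the only neighbor of some leaf of $J_s$, so the number of leaves does not increase with $s$. The leaf sets of $J_0,\dots,J_{r-1}$ are disjoint, and hence $J_{r-1}$ has at most $|V_M|/r$ leaves. Every fork has degree at least three in $J_{r-1}$. The sum of $\deg-2$ over the non-isolated nodes of $J_{r-1}$ is at most $2\eps|V_M|$. It follows that $N\le|V_M|/r+2\eps|V_M|\le3\eps|V_M|$.

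We always have $N\le|V_M|$, and $V_M$ is determined by $\Sigma$. So \eqref{eq:cells} gives
\[
\limsup_d\ \ex[1_\Ec N]/d\le4\eps p_M ,
\]
which contradicts~\eqref{eq:lower}.

\medskip\noindent\textbf{Step 4: part (c).} Let $D(G)=\log\big(Z_G/(2^d\pi^{|G|})\big)$. By~\eqref{eq:ratio}, $D$ is nonnegative and does not decrease when edges are added. By~\eqref{eq:Zvol} and Theorem~\ref{thm:volume},
\[
D(G)=\log\big(\vol(\Psi_G)/B(G)\big)\le\Lambda(G).
\]
Let $G\sim\ER$. The expected number of cycles of length $\ell$ is at most $c^\ell e^{-\ell(\ell-1)/2d}/(2\ell)$. Given that a cycle is present, each of its nodes has expected degree at most $2+c$. Hence
\begin{equation}\label{eq:ELambda}
\ex\Lambda(G)\le3(2+c)\sum_{\ell\ge3}c^\ell\,r_{\ell-1}\,e^{-\ell(\ell-1)/2d}.
\end{equation}
This is $O(1)$ for $c<\pi/2$. For $c=\pi/2$ it is $o(\sqrt d)$, since $c^\ell r_{\ell-1}\to0$.

Let $G^{(m)}$ be the graph formed by the first $m$ edges in a uniform ordering of all pairs, so that $G$ given $|G|=m$ has the law of $G^{(m)}$. Fix $\eps\in(0,1)$, and use the central limit theorem to choose $m_+$ with $\pr(|G|\ge m_+)\to\eps$. Monotonicity gives $\ex D(G^{(m_+)})\le\ex D(G)/\pr(|G|\ge m_+)=o(\sqrt d)$. Also, $\max_m\pr(|G|=m)=O(d^{-1/2})$. For a uniform non-edge $ij$ of $G$, it follows that
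\begin{align*}
\ex\min\{1,\,D(G+ij)-D(G)\}
&\le\pr(|G|\ge m_+)+O(d^{-1/2})\sum_{m<m_+}\ex\big[D(G^{(m+1)})-D(G^{(m)})\big]\\
&=\eps+o(1).
\end{align*}
As $\eps$ is arbitrary, \eqref{eq:ratio} shows that $\ex_G[f(0)/f(\eta_{ij})]\to1$ in probability, where $\eta$ is formed with $A=\{i,j\}$. Since $f$ is strictly decreasing in $|t|$, we get $\eta_{ij}\to0$ in probability. Now $S^A_{ii}\ge1/\Sigma_{ii}$, and likewise for $j$, so
\[
|\rho_{ij}|=\frac{|\eta_{ij}|}{(S^A_{ii}S^A_{jj})^{1/2}}\le|\eta_{ij}|\,(\Sigma_{ii}\Sigma_{jj})^{1/2}\to0
\]
in probability. A uniform pair is a non-edge with probability $1-o(1)$. The correlation matrix of $k+2$ uniform nodes therefore tends to the identity, and (c) follows. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}

Let $\Sigma'=(\Theta_{K^c})^{-1}$, and follow a shortest path from $i$ to $j$ in $G\setminus K$. Consider one of its edges $A=\{u,v\}$, with $u$ before $v$. We have $\Sigma'_{A,i}=\Sigma'_A\,b$, where $b\in\reals^2$ is the vector of regression coefficients of $X_i$ on $X_A$ under $N(0,\Sigma')$. The vector $b$ is a function of $\omega$. We may assume by induction that $\Sigma'_{ui}\ne0$ almost surely, so that $b\ne0$.

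Let $\hat b=b/\|b\|$ and $W=(\Sigma'_A)^{-1}$. Then
\[
\frac{\Sigma'_{vi}}{\Sigma'_{ui}}=\frac{W_{uu}\hat b_v-W_{uv}\hat b_u}{W_{vv}\hat b_u-W_{uv}\hat b_v}.
\]
The difference $W-S^A$ is a function of $\omega$, while $S^A$ is independent of $\omega$ and has a fixed log-concave density on $\reals^3$. Given $\omega$, the numerator is thus log-concave with variance bounded below, so it has a density bounded by $C$. In particular, $\Sigma'_{vi}\ne0$ almost surely. The denominator is at most $\|W\|\le\|S^{A\cup K}\|$ in absolute value, since $W$ is a principal submatrix of $S^{A\cup K}$. By Lemma~\ref{lem:tight},
\[
\ex\log^+|\Sigma'_{ui}/\Sigma'_{vi}|\le C\log(2+|K|).
\]
Summing along the path bounds $\ex\log^+|\Sigma'_{ii}/\Sigma'_{ij}|$. Exchanging $i$ and $j$, and using $\rho_{ij|K}^{-2}=(\Sigma'_{ii}/\Sigma'_{ij})(\Sigma'_{jj}/\Sigma'_{ij})$, proves the first claim.

Now let $K=\emptyset$. If $b=(1,0)$, then $\Sigma_Ab$ is parallel to $(1,\beta)$, whose angle $t$ has density $\frac2\pi\cos^2t$ modulo $\pi$. By~\eqref{eq:block}, the law of $\Sigma_A$ is invariant under conjugation by rotations. So if $b$ has angle $a$, the angle of $\Sigma_Ab$ has density $\frac1\pi(1+\cos2(t-a))$. From the Fourier series $\log|\tan t|=-2\sum_{n\text{ odd}}\cos(2nt)/n$ we obtain
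\[
\ex\big[\log|\Sigma_{vi}/\Sigma_{ui}|\ \big|\ \omega\big]=-\cos2a\ \ge\ -1 .
\]
In a tree, $b_v=0$ by the Markov property, and equality holds. Sum along the path. Since $\Sigma_{ii}$ and $\Sigma_{jj}$ have the same law, $\ex\log|\Sigma_{ij}/\Sigma_{ii}|=\ex\log|\rho_{ij}|$, and the second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:criterion}}

The key point is that perfectness passes to limits of marginals, although the graph of the limit is not known in advance.

\begin{lem}\label{lem:limit}
Let $G_d$ be any random graphs, and let $A_d$ be a random $k$-tuple of distinct nodes. Every subsequence of $\Sigma_{A_d}$ has a further subsequence that converges in law, and every such limit is almost surely positive definite and perfect w.r.t.\ its own graph. If the first two nodes of $A_d$ are always adjacent in $G_d$, then they are almost surely adjacent in the graph of the limit.
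\end{lem}

If the sequence is robustly perfect, then most pairs in $\Cc$ have correlation bounded away from zero, and so $Q$ is bounded away from zero in probability. We prove the converse.

Let $v_1,v_2,\dots$ be independent uniform nodes, and call the index $a$ \emph{marked} if $v_a\in\Cc$. Any fixed number of these nodes are distinct with probability $1-o(1)$. By Lemma~\ref{lem:limit} and a diagonal argument, we may pass to a subsequence along which the marks and the array $(\Sigma_{v_av_b})$ converge jointly in finite-dimensional distributions. Denote the limiting array by $\Sigma^*$ and its partial correlations by $\rho^*$.

The array and its marks are exchangeable, and almost surely all finite principal submatrices of $\Sigma^*$ are perfect. By condition (i), an unmarked index is uncorrelated with every other index. By (i) and the portmanteau theorem, it suffices to show that in every such limit, almost surely,
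\begin{equation}\label{eq:goal}
\rho^*_{ab|K}\ne0\quad\text{for all finite $K$ and all distinct marked $a,b\notin K$.}
\end{equation}

\noindent\textbf{Step 1.} Almost surely, $\Sigma^*$ is not diagonal. Indeed, if $Q>q$, then at least a fraction $q/2$ of the pairs satisfy $\rho_{uv}^2\ge q/2$. Hence one of the pairs $(v_1,v_2),\dots,(v_{2n-1},v_{2n})$ does so, except with probability at most $\pr(Q\le q)+(1-q/2)^n$. Let $d\to\infty$, then $n\to\infty$, and then $q\downarrow0$.

\medskip\noindent\textbf{Step 2.} Fix a finite $K$ and distinct $a,b,b'\notin K$. We show that almost surely, if $b$ and $b'$ are marked, then
\begin{equation}\label{eq:same}
\rho^*_{ab|K}=0\iff\rho^*_{ab'|K}=0 .
\end{equation}
Let $v_K=\{v_s:s\in K\}$. For a node $w$ put $h(w)=|\rho_{v_aw|v_K}|$, with $h=0$ on $v_K\cup\{v_a\}$. Let $uu'$ be an independent uniform edge of $G_d$. Apply Lemma~\ref{lem:limit} to $u,u',v_a$ and $v_K$, along a further subsequence. In the limit, $u$ and $u'$ are adjacent, so by perfectness the limits of $h(u)$ and $h(u')$ vanish together.

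Let $\lambda_d\downarrow0$ and $U=\{w:h(w)>\lambda_d\}$. If $\lambda_d$ decreases slowly enough, the indicators of $u\in U$ and $u'\in U$ converge jointly in law to the indicators that the corresponding limits are nonzero. The same holds for $v_b$ and $v_{b'}$, jointly with their marks. Therefore $\ex[|\partial U|/|G_d|]\to0$. By condition (ii), the probability that $v_b,v_{b'}\in\Cc$ and exactly one of them lies in $U$ tends to zero. This proves~\eqref{eq:same}.

\medskip\noindent\textbf{Step 3.} Call $K$ \emph{blocking} if $\rho^*_{ab|K}=0$ for all distinct $a,b\notin K$. If \eqref{eq:goal} fails for $K$, then $K$ is blocking, by~\eqref{eq:same} applied to one index at a time. By Step~1, the empty set is almost surely not blocking.

For nonempty $K$, choose disjoint sets $K=K_1,K_2,\dots$ of equal size. The events that they are blocking form an exchangeable sequence. By de Finetti's theorem, if the first event occurs then almost surely infinitely many occur. Take three disjoint blocking sets and any finite set $A$ containing them. Each pair in $A$ avoids one of the three sets. By perfectness, the pair is then separated in the graph of $\Sigma^*_A$, and so it is not an edge. Thus $\Sigma^*_A$ is diagonal for every such $A$, which has probability zero by Step~1. This proves~\eqref{eq:goal}. \qed

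\subsection{Proof of Theorem~\ref{thm:volume}}

Let $\pr_G^+$ be $\pr_G$ conditioned on all off-diagonal entries of $\Theta$ being nonpositive, and let $Z_G^+$ be the integral of $e^{-\tr\Theta/2}$ over this part of the cone. Under $\pr_G^+$, the vector $x$ has the law of the entrywise absolute value of a uniform point of $\Wc_G$. The next lemma defines the constants $r_\ell$.

\begin{lem}\label{lem:paths}
There are constants $r_\ell\le(2/\pi)^{\ell-1}$, with $r_\ell=o((2/\pi)^\ell)$, such that for every graph and all $u\ne v$,
\[
\ex_G^+\rho_{uv}\le\sum_{\Pi}r_{|\Pi|}.
\]
The sum is over the paths $\Pi$ from $u$ to $v$, and $|\Pi|$ is the number of edges.
\end{lem}

\noindent\textbf{Step 1.} The empty graph has $Z=2^d$. So \eqref{eq:ratio} gives $Z_G\ge2^d\pi^{|G|}$, which by~\eqref{eq:Zvol} says that $B(G)\le\vol(\Psi_G)$.

Under $\pr_G^+$ we have $\eta_{uv}\ge0$ for a non-edge $uv$, since a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Log-concavity gives $f(s+t)f(0)\le f(s)f(t)$ for $s,t\ge0$. The computation leading to~\eqref{eq:ratio} now yields
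\[
\frac{Z^+_{G+uv}}{Z_G^+}=\ex_G^+\Big[\frac{\int_0^\infty f(\eta_{uv}+t)\,dt}{f(\eta_{uv})}\Big]\le\frac{\int_0^\infty f}{f(0)}=\frac\pi2 .
\]
Hence $2^{|G|}Z_G^+\le2^d\pi^{|G|}$, that is, $\vol(\Wc_G)\le B(G)$.

\medskip\noindent\textbf{Step 2.} For the last inequality we may assume that $G$ is connected with $g=|G|\ge1$, since volumes multiply over components. Let $\nu(x)$ be the outer unit normal of $\partial\Wc_G$, let $dS$ be surface measure, and let $h(\nu)=\sup_{x'\in\Psi_G}\langle x',\nu\rangle$. Minkowski's first inequality~\cite[Section~7.2]{Sch14} states that
\[
\int_{\partial\Wc_G}h(\nu)\,dS\ \ge\ g\vol(\Wc_G)^{1-1/g}\vol(\Psi_G)^{1/g}.
\]
We also have $\int_{\partial\Wc_G}\langle x,\nu\rangle\,dS=g\vol(\Wc_G)$. Since $\log t\le g(t^{1/g}-1)$, we obtain
\begin{equation}\label{eq:mink}
\log\frac{\vol(\Psi_G)}{\vol(\Wc_G)}\le\frac1{\vol(\Wc_G)}\int_{\partial\Wc_G}\big(h(\nu)-\langle x,\nu\rangle\big)\,dS .
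\end{equation}

Almost every $x\in\partial\Wc_G$ has no zero coordinate. Then $R(|x|)$ has the simple top eigenvalue $1$, with a positive unit eigenvector $z$. For some $a>0$ we have $\nu_{uv}=2a\sign(x_{uv})z_uz_v$ and $\langle x,\nu\rangle=a$.

Given a spanning tree $\Tc$, choose signs $\sigma_v$ with $\sigma_u\sigma_v=\sign(x_{uv})$ on $\Tc$. For $x'\in\Psi_G$, testing $I-R(x')$ on the vector $(\sigma_vz_v)$ gives $\sum_{uv\in G}2x'_{uv}\sigma_u\sigma_vz_uz_v\le1$. Since $|x'_e|\le1$ for every $e$, it follows that
\begin{equation}\label{eq:gap}
h(\nu)-\langle x,\nu\rangle\le2\sum_{e\notin\Tc}|\nu_e| .
\end{equation}

\noindent\textbf{Step 3.} We average \eqref{eq:gap} over a random tree. The matrix $\diag(z)(I-R(|x|))\diag(z)$ is the Laplacian of the network with conductances $|x_{uv}|z_uz_v$. Draw $\Tc$ with probability proportional to the product of its conductances. By Kirchhoff's formula~\cite[Chapter~4]{LP16}, the probability that $e=uv$ lies in $\Tc$ is its conductance divided by the effective conductance between $u$ and $v$.

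The Schur complement of $I-R(|x|)$ on $\{u,v\}$ has diagonal entries $s_u,s_v$ and off-diagonal entry $-(|x_e|+t)$, where $s_u$, $s_v$ and $t\ge0$ do not depend on $x_e$. It is singular, so $|x_e|+t=\sqrt{s_us_v}$. The effective conductance is $(|x_e|+t)z_uz_v$. Therefore
\[
\pr(e\notin\Tc)=\frac t{|x_e|+t}=\frac t{\sqrt{s_us_v}} .
\]
This is the correlation of $X_u$ and $X_v$ in the model on $G-e$ with parameters $(|x_{e'}|)_{e'\ne e}$.

Projection along the coordinate $e$ maps $\Wc_G$ onto $\Wc_{G-e}$, and it maps the measure $|\nu_e|\,dS$ to twice Lebesgue measure. So \eqref{eq:mink} and~\eqref{eq:gap} give
\begin{equation}\label{eq:edgesum}
\log\frac{\vol(\Psi_G)}{\vol(\Wc_G)}\le4\sum_{e=uv\in G}\frac{\vol(\Wc_{G-e})}{\vol(\Wc_G)}\;\ex^+_{G-e}\,\rho_{uv}.
\end{equation}

\noindent\textbf{Step 4.} Only edges on a cycle contribute to~\eqref{eq:edgesum}, so let $m=\deg(u)\ge2$ and $n=\deg(v)\ge2$. Take a point of $\Wc_{G-e}$. Multiply its coordinates at $u$ by $\sqrt{1-1/m}$ and those at $v$ by $\sqrt{1-1/n}$, and append any $x_e$ with $|x_e|\le(mn)^{-1/2}$. The resulting point $x$ lies in $\Wc_G$, because $I-R(|x|)$ is a diagonal rescaling of the original positive definite matrix plus the positive semidefinite block
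\[
\begin{pmatrix}1/m&-|x_e|\\-|x_e|&1/n\end{pmatrix}.
\]
Consequently,
\[
\frac{\vol(\Wc_G)}{\vol(\Wc_{G-e})}\ge\frac{2}{\sqrt{mn}}\Big(1-\frac1m\Big)^{\frac{m-1}2}\Big(1-\frac1n\Big)^{\frac{n-1}2}\ge\frac2{3\sqrt{mn}} .
\]
Insert this bound and Lemma~\ref{lem:paths} into~\eqref{eq:edgesum}. Paths from $u$ to $v$ in $G-e$ correspond to cycles through $e$, so the right side is at most $\Lambda(G)$. \qed

\section{Proofs of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:tight}}

For a symmetric $d\times d$ matrix $Y$, let
\[
\varphi(Y)=\int1\{\Theta\succ Y\}\,e^{-\tr(\Theta-Y)/2}\,d\Theta,
\]
where the integral is over symmetric matrices that vanish on the non-edges of $G$. By Pr\'ekopa's theorem, $\varphi$ is log-concave. It is invariant under conjugation by diagonal sign matrices, and the average of these conjugates of $Y$ is the diagonal part of $Y$. It is also invariant under the addition of diagonal matrices. Hence $\varphi(Y)\le\varphi(0)=Z_G$. Taking $Y=ww^\top/s$ for a unit vector $w$, we get
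\[
\pr_G(w^\top\Sigma w<s)=\pr_G(\Theta\succ ww^\top/s)\le e^{-1/(2s)} .
\]

Let $k=|A|$ and $t\ge1$. Since $1/\Sigma_{vv}\sim\chi_2^2$, we have $\pr_G(\|\Sigma_A\|>t)\le k\,\pr(\chi^2_2<k/t)\le k^2/(2t)$. The unit sphere of $\reals^A$ has a $(1/t)$-net with at most $(3t)^k$ points. If $\|\Sigma_A\|\le t$ and $\|S^A\|>t$, then some point $w$ of the net satisfies $\|\Sigma_A^{1/2}w\|<2t^{-1/2}$. The probability of this is at most $(3t)^ke^{-t/8}$, which is at most $1/t$ when $t\ge Ck^2$. For $t<Ck^2$ the lemma is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Let $T$ have $k$ nodes. We compare two auxiliary experiments. In both, $F\sim\ER$, and $A$ is an independent uniform $k$-tuple of distinct nodes. Under $\pr^0$, the matrix $\Theta$ is drawn on the graph $G^0=H_d\cup F$. Under $\pr^1$, we first add a copy of $T$ on $A$ to $F$, and draw $\Theta$ on the resulting graph $G^1$. With probability $1-o(1)$, the graph $G^0[A]$ is empty and $G^1[A]=T$. We restrict to this event. Let $\bar\eta$ be the largest absolute off-diagonal entry of $\eta$.

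Under $\pr^0$, the pair $(F,\Theta)$ has its original law and is independent of $A$. On $\Ec_A$ we have $Q\to0$ in probability, by~\eqref{eq:Qcompare}, so the correlation matrix of $X_A$ tends to the identity. By Lemma~\ref{lem:tight}, the off-diagonal entries $-\eta_{uv}$ of $S^A$ then tend to zero. That is, for every $\eps>0$,
\begin{equation}\label{eq:etasmall}
\pr^0(\Ec_A,\ \bar\eta>\eps)\to0 .
\end{equation}

Given $(G^0,A)$, the likelihood ratio of $\omega$ under $\pr^1$ relative to $\pr^0$ is, by~\eqref{eq:outside} and~\eqref{eq:ratio},
\[
\frac{Z_{G^0}}{Z_{G^1}}\,\frac{z_T(\eta)}{z_\emptyset(\eta)}\le\frac{z_T(\eta)}{z_\emptyset(\eta)} .
\]
This is bounded when $\bar\eta$ is bounded. Moreover, $\bar\eta$ is tight under $\pr^1$, since $0\preceq\eta\preceq\Theta_A$, $\Theta_{vv}\sim\chi^2_{2+\deg(v)}$, and the degrees of the nodes of $A$ are tight. Hence \eqref{eq:etasmall} holds under $\pr^1$ as well.

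Return to the original experiment, where $A$ is the ball around $o$. For any event $\mathcal B$ determined by $(F,A,\Theta)$, summing over all labeled copies of $T$ in $F$ gives
\[
\pr(F[A]\simeq T,\ \mathcal B)\le\frac1d\,d^k\Big(\frac cd\Big)^{k-1}\pr^1(\mathcal B)=c^{k-1}\,\pr^1(\mathcal B).
\]
So on $\Ec_A\cap\{F[A]\simeq T\}$, outside an event of probability $o(1)$, the graph induced on $A$ by $H_d\cup F$ is $T$, and $\bar\eta\to0$ in probability.

As the frozen entries tend to zero, the expectation of $h$ under~\eqref{eq:block} tends to $\ex_Th(\Theta)$, by dominated convergence. Condition on $(F,o,\omega)$, and use~\eqref{eq:insensitive} to pass between $\Ec$ and $\Ec_A$. We find that the expectation in the lemma equals
\[
\pr(\Ec,\ F[A]\simeq T)\;\ex_Th(\Theta)+o(1).
\]
Since $o$ is independent of $(F,\Theta)$, fact (R1) below gives $\pr(\Ec,\ F[A]\simeq T)\to\alpha p_T$. \qed

\subsection{Proof of Lemma~\ref{lem:rays}}

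This is a standard branching argument; see~\cite{LP92}. By Cram\'er's theorem and~\eqref{eq:beta}, a product of $\ell$ independent copies of $|\beta|$ is at least one with probability $(2/\pi)^{\ell+o(\ell)}$. When the product is at least one, some cyclic shift of the factors has all its partial products at least one. The expected number of nodes at depth $\ell$ with $\psi\ge1$ along their whole path is therefore at least $\ell^{-1}c^\ell(2/\pi)^{\ell+o(\ell)}$. This exceeds one for some $\ell$.

Repeating the selection from each such node, with the product restarted, defines a supercritical branching process. Hence an infinite ray with $\psi\ge1$ exists with positive probability. The number of children of the root that begin such a ray is then Poisson with positive mean, and it is at least three with positive probability. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}

Convergence along subsequences and positive definiteness of the limit follow from Lemma~\ref{lem:tight}. Write $S^{A_d}=(s,t)$. Here $s$ consists of the diagonal, together with the $(1,2)$ entry if the first two nodes are always adjacent, and $t$ consists of the other entries. By~\eqref{eq:block}, the conditional density of $s$ given $t$ is proportional to $e^{-\tr S/2}1\{S\succ0\}$. On $\{\|t\|<M\}$, this density is at most a constant $C_{k,M}$. So for continuous $h\ge0$ with compact support in that set,
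\[
\ex\,h(s,t)\le C_{k,M}\,\ex\int h(s',t)\,ds' .
\]
This inequality passes to the limit $S$. In the limit, $s$ therefore has a conditional density given $t$. In particular, $S_{12}\ne0$ almost surely in the adjacent case. In both cases, the diagonal of $S$ has a conditional density given all the off-diagonal entries.

Fix the off-diagonal entries. Suppose that $K$ does not separate $a$ from $b$ in their support graph, and let $U=[k]\setminus K$. The partial correlation of $a$ and $b$ given $K$ vanishes exactly when $\det S_{U\setminus a,U\setminus b}=0$. Let $\Pi$ be the node set of a shortest path from $a$ to $b$ in $U$. View the determinant as a polynomial in the variables $S_{vv}$, $v\in U\setminus\Pi$. The coefficient of their product is $\pm\det S_{\Pi\setminus a,\Pi\setminus b}$. The path has no chords, so this submatrix is triangular in the order of the path, and its determinant is the product of the nonzero entries along the path. The polynomial is thus nonzero, and it vanishes with probability zero. \qed

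\subsection{Proof of Lemma~\ref{lem:paths}}

The path expansion of the inverse~\cite{JW05} reads
\[
\Sigma_{uv}=\sum_\Pi\Big(\prod_{ab\in\Pi}(-\Theta_{ab})\Big)\frac{\det\Theta_{\Pi^c}}{\det\Theta},
\]
where $\Pi^c$ is the set of nodes off the path. Fix a path $u=v_0,v_1,\dots,v_\ell=v$. Use Cholesky coordinates for an order that lists $\Pi^c$ first, followed by $v_\ell,\dots,v_0$. Write $\gamma_k=\gamma_{v_k}$ and $y_k=y_{v_kv_{k-1}}$, and put $\psi_k=\prod_{1\le s\le k}y_s/\sqrt{\gamma_s}$, with $\psi_0=1$. The term of this path is $\psi_\ell/\gamma_0$, and $\Sigma_{uu}=1/\gamma_0$.

Under $\pr_G^+$ we have $\phi\ge y\ge0$ in~\eqref{eq:chol}. For $1\le k\le\ell$, the coefficient of $\xi_{v_k}$ in $X_v$ is therefore at least $\gamma_k^{-1/2}\psi_\ell/\psi_k=\psi_\ell/(\psi_{k-1}y_k)$. This is a lower bound on $\sqrt{\Sigma_{vv}}$. So the contribution of the path to $\rho_{uv}$ is at most
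\[
Y:=\gamma_0^{-1/2}\min_{1\le k\le\ell}\psi_{k-1}y_k .
\]

The variable $Y$ is increasing in the coordinates $y_e\ge0$ and $\gamma_w^{-1/2}$. By~\eqref{eq:chol}, each $\phi_{ab}^2-y_{ab}^2$ is a polynomial in these coordinates with nonnegative coefficients. So the weight~\eqref{eq:tilt} is decreasing in them. Harris's inequality says that an increasing and a decreasing function of independent variables are negatively correlated. Hence $\ex_G^+Y$ is at most the expectation of $Y$ under the unweighted product measure, with the $y_e$ half-normal.

Under that measure $\gamma_0\sim\chi^2_2$, so $\ex\gamma_0^{-1/2}=\sqrt{\pi/2}$. For $k\ge1$, the variable $\gamma_k$ is stochastically at least $\chi^2_3$. We conclude that
\[
\ex_G^+Y\le r_\ell:=\sqrt{\pi/2}\;\ex\min_{1\le k\le\ell}\psi_{k-1}y_k,
\]
where now $y_k\sim|N(0,1)|$ and $\gamma_k\sim\chi_3^2$ are independent. Taking $k=\ell$ in the minimum gives $r_\ell\le(2/\pi)^{\ell-1}$.

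For the finer estimate, note that $\psi_{k-1}y_k=\psi_k\sqrt{\gamma_k}$. Given all the ratios $\beta_k=y_k/\sqrt{\gamma_k}$, the variable $\gamma_k$ is distributed as $\chi^2_4/(1+\beta_k^2)$, so $\sqrt{\gamma_k}$ has conditional mean at most $2$. Choosing the index that minimizes $\psi_k$, and then size-biasing each $\beta_k$, gives
\[
r_\ell\le\sqrt{2\pi}\;\ex\min_{1\le k\le\ell}\psi_k=\sqrt{2\pi}\,(2/\pi)^\ell\;\ex\exp\Big(-\max_{0\le s<\ell}W_s\Big).
\]
Here $W$ is the random walk whose steps are the logarithms of the size-biased ratios, read backwards. By Section~\ref{sec:param}, its steps are symmetric and nondegenerate, so $\sup_sW_s=\infty$ almost surely. The last expectation therefore tends to zero. \qed

\subsection{Auxiliary facts on random graphs}\label{sec:auxlem}

We use three standard properties of $F\sim\ER$.
\begin{enumerate}
\item[(R1)] For fixed $r$ and $T$, the fraction of nodes whose ball of radius $r$ is isomorphic to $T$ converges in probability to $p_T$~\cite[Chapter~2]{Hof24}.
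\item[(R2)] If $c>1$, the largest component $\Cc_0$ has $\zeta d+o_P(d)$ nodes, where $\zeta>0$ is the survival probability of $\mathsf{GW}$, and all other components have $O_P(\log d)$ nodes. For every $\eps>0$ there is a $\delta>0$ such that, with probability $1-o(1)$, deleting any $\delta d$ edges leaves a component with at least $(\zeta-\eps)d$ nodes; see~\cite{LMc01} and~\cite[Theorem~3.9]{BJR07}.
\item[(R3)] For every $\eps>0$ there is a $\delta>0$ such that \eqref{eq:sparse} holds with probability $1-o(1)$. Indeed, the expected number of violating sets of size $s\le\delta d$ is at most $(C_{c,\eps}(s/d)^\eps)^s$, and for small $\delta$ the sum of these terms tends to zero.
\end{enumerate}

\begin{lem}\label{lem:indiv}
If the graphs $H_d$ have uniformly bounded degree and $F\sim\ER$ with $c>1$, then $G_d=H_d\cup F$ is indivisible.
\end{lem}

\begin{proof}
Let $\Cc$ be the component of $G_d$ that contains $\Cc_0$. Fix integers $n,L$ and a node $v$, and reveal the component of $v$ in $F$. As long as every revealed component has at most $L$ nodes, choose an unrevealed $H_d$-neighbor of the revealed set, if there is one, and reveal its component in $F$. Stop after $n$ rounds.

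At each round, $F$ restricted to the unrevealed nodes is an Erd\H{o}s--R\'enyi graph on $d-O(1)$ nodes. By (R1) and (R2), the new component is $\Cc_0$ with probability $\zeta+o(1)$. It is a different component with more than $L$ nodes with probability $\eps_L+o(1)$, where $\eps_L\to0$ as $L\to\infty$. So, except with probability $(1-\zeta)^n+n\eps_L+o(1)$, either the component of $v$ in $G_d$ has at most $nL$ nodes, or $v$ is within distance $nL$ of $\Cc_0$ in $G_d$. The exceptional probability can be made arbitrarily small by choosing $n$ and then $L$. This gives (i).

For (ii), suppose that $|\partial U|=o_P(d)$. By (R2), after exchanging $U$ with its complement if necessary, $|\Cc_0\setminus U|=o_P(d)$. A node of $\Cc\setminus U$ within distance $nL$ of $\Cc_0$ is within distance $nL$ of $\Cc_0\setminus U$ or of an endpoint of $\partial U$. Since $\sum_v\deg(v)^2=O_P(d)$, the Cauchy--Schwarz inequality shows that any set of $o_P(d)$ nodes has $o_P(d)$ neighbors. So there are only $o_P(d)$ such nodes. By the previous paragraph, the other nodes of $\Cc\setminus U$ make up an arbitrarily small expected fraction of $[d]$. Hence $|\Cc\setminus U|=o_P(d)$.
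\end{proof}

\end{document}
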